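# The Chebyshev Center of a Polyhedron Given by m Inequalities: the Ratio 2 − c/√m, with an Exponent That Is Optimal unless NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P\subset\mathbb R^n$ be a nonempty bounded polyhedron given by $m$ rational linear inequalities, and let $R$ be its Euclidean Chebyshev radius. A ball of radius $2R$ about any point of $P$ covers $P$. We study how far the factor 2 can be lowered in polynomial time. A deterministic algorithm that solves $O(m\log m)$ linear programs attains $2-1/(32\sqrt m)$. A randomized algorithm attains $2-c/\sqrt{n\log m}$ for an absolute constant $c>0$. Unless NP = RP, no polynomial-time algorithm attains $2-m^{-1/2+\varepsilon}$ or $2-n^{-1/2+\varepsilon}$ for a fixed $\varepsilon\in(0,1/2)$.

**Key Words.** Chebyshev center, Information set, Approximation algorithm, Hardness of approximation.

**AMS Classification.** Primary 90C60, Secondary 52B55, 68Q17.

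## Introduction

In control and estimation problems with bounded errors, the states consistent with the measurements form an information set. Its Chebyshev center is the estimate with the least guaranteed error [11]. This motivated the finite algorithm of Botkin and Turova-Botkina [3], which finds the center of a polyhedron from a list of its vertices. Linear measurements, however, supply inequalities, and the number of vertices can then be exponential.

In that situation one often settles for some point of the set, which loses at most a factor 2 (see, e.g., [6, Theorem 2.2]). By Minkowski's classical inequality the centroid loses at most $2n/(n+1)$. The midpoint of a chord that approximates the diameter as in [5] loses at most $2-c\log n/n$. Convex relaxations of the problem are studied in [8, 18].

On the negative side, the Chebyshev *radius* is NP-hard to compute [9] and to approximate within any constant factor [4]; see [2] for recent related results. Xia, Yang and Wang [18] proved NP-hardness of the corresponding minimax problem for intersections of balls. These results do not show that a good *center* is hard to find. For instance, the hard sets of [18] are symmetric about the origin, so their center is known. We know of no published lower bound for the factor attainable for the center.

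We show that a polynomial-time algorithm can improve on the factor 2 by a quantity of order $m^{-1/2}$ (Theorem 2), or of order $(n\log m)^{-1/2}$ with randomization (Theorem 3). The main result, Theorem 4, says that the exponent $1/2$ is best possible unless NP = RP. The analytic center and the centroid do not attain this order, and neither does any method making polynomially many calls to a linear optimization oracle (Section 6).

## 1. Formulation of the Problem. Known Facts

Let
$$P=\{y\in\mathbb R^n:\ s_i(y)\ge0,\ i=1,\dots,m\},\qquad s_i(y)=b_i-\langle a_i,y\rangle,$$
be nonempty and bounded, with rational data. An equation counts as two inequalities. Boundedness implies $n<m$. Put
$$d_{\max}(x)=\max_{y\in P}\|x-y\|,\qquad R=\min_{x\in\mathbb R^n}d_{\max}(x).$$
The minimizer $x_*$ is the Chebyshev center. The function $d_{\max}$ is convex, and $R\le\operatorname{diam}P\le2R$.

An algorithm has *ratio* $\rho$ if it outputs a rational point $x$ with $d_{\max}(x)\le\rho R$. A randomized algorithm must do so with probability at least $2/3$. The algorithm need not estimate $R$ or $d_{\max}(x)$, and $x$ need not lie in $P$. Time is measured in the bit model.

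We use polynomial-time linear programming and the ellipsoid method [10]. We also use the following theorem of Valiant and Vazirani [17].

**Theorem 1.** *There is a randomized polynomial-time transformation of formulas in conjunctive normal form with these properties. An unsatisfiable formula always goes to an unsatisfiable one. A satisfiable formula goes, with at least inverse polynomial probability, to a formula with exactly one satisfying assignment.*

## 2. The Idea of the Algorithms and of the Lower Bound

A point $x\in P$ can have ratio close to 2 only if it lies near the boundary of the smallest ball and $P$ has a point $z$ nearly opposite to it. Take for $x$ an approximate analytic center in the sense of Sonnevend [15]. Then only $O(\sqrt m)$ slacks grow by a factor greater than $\sqrt m$ between $x$ and $z$. Consequently, either $x$ lies fairly deep in $P$ in the direction of $z$, or maximizing a single slack leads to a long chord. In the second case the midpoint of the chord is a good point. We cannot tell which case occurs, so we average the two points.

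For the lower bound we turn a formula into a polyhedron with about $S^2$ inequalities. If the formula is unsatisfiable, the polyhedron is a small set containing the origin. If there is exactly one solution, the polyhedron also has one thin spike of length about $\sqrt S$. A point with ratio noticeably below $2-1/S$ must lean toward the spike, and one linear program detects this.

The spike is the indicator vector of the graph of a hash of the solution. The difficulty is to exclude all other spikes with so few inequalities. We compute the hash along a binary tree, so that the influence of one variable can be followed along one path. All nodes of the tree use the same random word. Tree codes, due to Schulman [13], make this reuse possible.

The linear descriptions use the sequence form of a strategy [16] and conditioning in the style of [14]. We do not use probabilistically checkable proofs, although repeated polynomial encoding is familiar from that subject; see [7].

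## 3. The Algorithms

**Algorithm 1**

*Step 0:* For each $i$ find a vertex $y_i$ maximizing $s_i$ on $P$. Let $I=\{i:s_i(y_i)>0\}$ and $x:=\frac1m\sum_i y_i$.

*Step 1:* Find a vertex $y$ maximizing $\sum_{i\in I}s_i(y)/s_i(x)$ on $P$. If the maximum is at most $2m$, go to Step 3.

*Step 2:* Let $x:=x+\frac1{4m}(y-x)$ and go to Step 1.

*Step 3:* For each $i$ find a vertex $y_i'$ maximizing $\langle y_i-x,\cdot\rangle$ on $P$. Let $y'$ be one of these vertices farthest from $x$.

*Step 4:* Output $\frac34x+\frac14y'$.

The second algorithm is meant for $m\gg n$. Its rounding by random signs follows [12]. We state it for a full-dimensional polyhedron with no identically zero slack. The general case is reduced to this one in the proof of Theorem 3. Let $\kappa=O(\sqrt{\log m})$ be an integer with $\kappa^2\ge2\ln(48m)$, and let $\|T\|_F$ denote the Frobenius norm.

**Algorithm 2**

*Step 1:* Consider the mutually dual conic programs
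$$\max\{\operatorname{tr}T:\ \|T^{\mathsf T}a_i\|\le s_i(x)\ \text{ for all } i\},\tag{1}$$
$$\min\Big\{\sum\lambda_ib_i:\ \sum\lambda_ia_i=0,\ \ \sum v_ia_i^{\mathsf T}=\mathrm{Id},\ \ \|v_i\|\le\lambda_i\ \text{ for all } i\Big\},\tag{2}$$
where $T\in\mathbb R^{n\times n}$ and $x,v_i\in\mathbb R^n$. Find feasible solutions with $\sum\lambda_ib_i\le2\operatorname{tr}T$.

*Step 2:* Draw uniform vectors $\xi\in\{-1,1\}^n$ until $\|T\xi\|^2\ge\frac12\|T\|_F^2$ and both points $x\pm T\xi/\kappa$ lie in $P$. Record the chord joining these points.

*Step 3:* For each $i$ record a chord joining a maximizer and a minimizer of $\langle v_i,\cdot\rangle$ on $P$.

*Step 4:* Output the midpoint of a longest recorded chord.

## 4. Auxiliary Propositions

We begin with two geometric facts. In both we assume $R>0$.

**Proposition 1.** *If $y,y'\in P$, then*
$$d_{\max}\Big(\frac{y+y'}2\Big)\le2R-\frac{\|y-y'\|^2}{8R}.$$

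*Proof.* By the parallelogram identity, the squared distance from the midpoint to $x_*$ is at most $R^2-\|y-y'\|^2/4$. So the distance is at most $R-\|y-y'\|^2/(8R)$. Now use the triangle inequality. ∎

**Proposition 2.** *Let $x,y'$ be the points at Step 4 of Algorithm 1, and let $D=\|y'-x\|$. There is $e\ge0$ such that*
$$d_{\max}(x)\le2R-\frac e{2R},\qquad R^2\le\sqrt m\,(3e+2D^2).\tag{3}$$

*Proof.* Let $z\in P$ be farthest from $x$, and let $u=z-x$. Then $R\le\|u\|\le2R$. Put
$$f(y)=\langle u,y\rangle-\min_P\langle u,\cdot\rangle,\qquad e=f(x).$$
We have $\|u\|^2+e=f(z)\le2R\|u\|$. Dividing by $\|u\|$ gives the first inequality.

By linear programming duality, $f=\sum\lambda_is_i$ with $\lambda_i\ge0$. Let
$$J=\{i\in I:\ s_i(z)>\sqrt m\,s_i(x)\}.$$
The stopping rule of Step 1 gives $|J|\le2\sqrt m$. Also $\lambda_is_i(z)\le\lambda_is_i(y_i)\le f(y_i)$ for every $i$. Hence
$$R^2\le f(z)\le\sqrt m\,e+\sum_{i\in J}f(y_i).\tag{4}$$

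By the choice of $y_i'$ we have $\|y_i-x\|^2\le\langle y_i'-x,y_i-x\rangle$, so $\|y_i-x\|\le D$. For the same reason,
$$f(y_i)=e+\langle z-x,y_i-x\rangle\le e+\langle y_i'-x,y_i-x\rangle\le e+D^2.$$
Substitution in (4) gives the second inequality. ∎

We now construct the hard polyhedra. Fix an integer $r\ge5$ and a prime $q\ge(12r)^r$, and let $F$ be the field with $q$ elements. Both $r$ and $q$ are constants, and the symbol $O$ may depend on them. For a growing integer $t$ put
$$N=2^t,\qquad h=rt,\qquad S=q^{rh},\qquad E=q^{4h}.\tag{5}$$
Both $S$ and $E$ are polynomial in $N$.

Let $\mathcal P$ be the space of polynomials over $F$ of degree less than $3r$. The next lemma is the random convolutional construction of a tree code (cf. [13]).

**Lemma 1.** *In time polynomial in $N$ one can find linear maps $G_0,\dots,G_{h-1}:F^2\to\mathcal P$ with the following property. If $1\le k\le h$, $\Delta_1,\dots,\Delta_k\in F^2$ and $\Delta_1\ne0$, then fewer than $k/r$ of the polynomials*
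$$d_s=\sum_{l=1}^sG_{s-l}\Delta_l,\qquad s=1,\dots,k,$$
*are zero.*

*Proof.* Choose the maps independently and uniformly, and fix $k$ and $\Delta$. The polynomial $d_s$ is $G_{s-1}\Delta_1$ plus an expression in $G_0,\dots,G_{s-2}$. Therefore $d_1,\dots,d_k$ are independent and uniform in $\mathcal P$. At least $k/r$ of them are zero with probability at most $2^kq^{-3k}$.

There are at most $q^{2k}$ choices of $\Delta$, and $\sum_{k\ge1}(2/q)^k<1$. So suitable maps exist. Exhaustive search finds them in time $q^{O(h)}$. ∎

Let $\tau\in F^h$ and $u\in(F^2)^h$. Define the word $b=\Phi_\tau(u)\in F^h$ by
$$b_1=0,\qquad b_{s+1}=g_s(\tau_{s+1}),\qquad g_s=\sum_{l=1}^sG_{s-l}u_l\qquad(1\le s<h).\tag{6}$$
The map $\Phi_\tau$ is linear. The prefix $b_{\le j}$ depends only on $\tau_{\le j}$ and $u_{\le j}$, so (6) applies to shorter words as well.

A *table* over a finite alphabet $\Sigma$ is a family of numbers $p(\tau,u)\ge0$, indexed by $\tau\in F^j$, $u\in\Sigma^j$, $0\le j\le h$, such that
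$$\sum_{\alpha\in\Sigma}p(\tau\sigma,u\alpha)=p(\tau,u)\qquad\text{for all }\sigma\in F\text{ and }j<h.\tag{7}$$
Its *mass* is its value on the empty words. A table of mass 1 describes a random word $u$ whose first $j$ letters are produced without knowledge of $\tau_{j+1},\dots,\tau_h$. For two tables over the same alphabet put
$$C_j(p,p')=\sum_{\tau\in F^j}\ \sum_{u\in\Sigma^j}p(\tau,u)\,p'(\tau,u).$$

A table $\pi$ over $F^2$ yields three tables over $F$ of the same mass, each linear in $\pi$. They are its left marginal, its right marginal, and its image
$$(\Phi\pi)(\tau,b)=\sum_{u:\ \Phi_\tau(u)=b}\pi(\tau,u).$$
Since the entries are nonnegative, passing to the same marginal of two tables cannot decrease $C_j$.

The following estimate is the main step. The loss caused by one application of $\Phi$ does not depend on the length of the words.

**Lemma 2.** *Let $\pi,\pi'$ be tables over $F^2$ of mass 1. If $C_j(\pi,\pi')\le Aq^{2j/r}$ for $0\le j\le h$, then*
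$$C_j(\Phi\pi,\Phi\pi')\le qAq^{2j/r}\qquad\text{for }0\le j\le h.$$

*Proof.* The case $j=0$ is clear, so let $j\ge1$. Choose $\tau\in F^h$ uniformly. Given $\tau$, draw $u,u'$ independently from $\pi(\tau,\cdot)$ and $\pi'(\tau,\cdot)$. Let $b,b'$ and $g_s,g_s'$ be given by (6), and let $d_s=g_s-g_s'$. Then
$$C_i(\pi,\pi')=q^i\Pr(u_{\le i}=u'_{\le i}),\qquad C_j(\Phi\pi,\Phi\pi')=q^j\Pr(b_{\le j}=b'_{\le j}).$$

By (7), the letter $\tau_{s+1}$ is uniform and independent of $(\tau_{\le s},u_{\le s},u'_{\le s})$. These prefixes determine $d_s$. Conditionally on them, the event
$$B_s=\{d_s\ne0,\ d_s(\tau_{s+1})=0\}$$
therefore has probability at most $3r/q$. Successive conditioning gives, for every fixed $U\subset\{i+1,\dots,j-1\}$,
$$\Pr\big(u_{\le i}=u'_{\le i}\text{ and }B_s\text{ for all }s\in U\big)\le q^{-i}C_i(\pi,\pi')\,(3r/q)^{|U|}.\tag{8}$$

Suppose that $b_{\le j}=b'_{\le j}$. Let $i\le j-1$ be the largest index with $u_{\le i}=u'_{\le i}$, and let $k=j-1-i$. If $k\ge1$, apply Lemma 1 to the differences $u_l-u_l'$, $i<l\le j-1$. At least $k-k/r$ of the polynomials $d_{i+1},\dots,d_{j-1}$ are nonzero, and each $d_s$ among them vanishes at $\tau_{s+1}$. Thus the event in (8) occurs for some $U$ with $|U|\ge k-k/r$. For $k=0$ the same holds with $U=\emptyset$.

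For each $k$ there are at most $2^k$ sets $U$. Summing (8), we get
$$C_j(\Phi\pi,\Phi\pi')\le q\sum_{k=0}^{j-1}C_{j-1-k}(\pi,\pi')\,\big(6r\,q^{1/r}\big)^k.$$
By the choice of $q$ we have $6r\,q^{1/r}\le\frac12q^{2/r}$. So the right-hand side is at most $2qAq^{2(j-1)/r}\le qAq^{2j/r}$. ∎

Take the complete binary tree of depth $t$ with leaves $1,\dots,N$. For $w\in F^N$ and $\tau\in F^h$, attach a word in $F^h$ to every node. Leaf $i$ receives $(w_i,0,\dots,0)$. An inner node receives $\Phi_\tau(u)$, where $u$ is the letterwise pair of the words of its two children. Denote the word at the root by $H_\tau(w)$. The map $H_\tau$ is $F$-linear. Let $\Omega=F^h\times F^h$.

For a leaf $i$ and $a\in\{0,1\}$ we define a homogeneous linear system $Q_{i,a}(p,\mu)$ in $p\in\mathbb R^\Omega$, a number $\mu\ge0$, and auxiliary variables. Let $\nu_0=i,\nu_1,\dots,\nu_t$ be the path from $i$ to the root. The auxiliary variables are the entries of tables $p_0,\dots,p_t$ over $F$ and $\pi_1,\dots,\pi_t$ over $F^2$. The conditions are as follows.

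- The table $p_0$ equals $\mu$ on the prefixes of $(a,0,\dots,0)$, for every $\tau$, and is zero elsewhere.
- For $1\le k\le t$, the marginal of $\pi_k$ on the side of the child $\nu_{k-1}$ is $p_{k-1}$, and $\Phi\pi_k=p_k$.
- The vector $p$ is the restriction of $p_t$ to words of length $h$.

This system has $O(tq^{3h})$ variables and inequalities. All its variables lie in $[0,\mu]$, and the coordinates of $p$ sum to $q^h\mu$.

**Lemma 3.** *(i) If $w_i=a$, then the indicator vector of $\{(\tau,H_\tau(w)):\tau\in F^h\}$ extends to a solution of $Q_{i,a}(\cdot,1)$.*

*(ii) If $Q_{i,0}(p,\mu)$ and $Q_{i,1}(p',\mu')$ are satisfied, then $\langle p,p'\rangle\le q^{3t}\mu\mu'$.*

*Proof.* For (i), take for $p_k$ the 0–1 table of the word at $\nu_k$. Take for $\pi_k$ the 0–1 table of the pair of words at the children of $\nu_k$.

In (ii) the case $\mu\mu'=0$ is trivial, so by homogeneity we may take $\mu=\mu'=1$. Then $C_0(p_0,p_0')=1$, and $C_j(p_0,p_0')=0$ for $j\ge1$. Moreover, $C_j(\pi_k,\pi_k')\le C_j(p_{k-1},p'_{k-1})$. By Lemma 2 and induction on $k$,
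$$C_j(p_k,p_k')\le q^kq^{2j/r}.$$
Put $k=t$ and $j=h=rt$. ∎

Let $\varphi$ be a formula with $N$ variables and at most $2N$ clauses. We regard a clause as a set of pairs $(i,a)$. An assignment $w\in\{0,1\}^N$ satisfies the clause if $w_i=a$ for one of these pairs.

We say that $\omega=((\tau^1,b^1),\dots,(\tau^k,b^k))\in\Omega^k$ *agrees* with $w$ if
$$H_{\tau^l}(w)=b^l,\qquad l=1,\dots,k.\tag{9}$$
For $k=r$ these are $rh$ scalar linear equations over $F$. Exactly $S$ of the $S^2$ elements of $\Omega^r$ agree with a given $w$.

To an equation $\sum_i\alpha_iw_i=\beta$ over $F$ we attach a network with nodes $(i,\sigma)$, where $0\le i\le N$ and $\sigma\in F$. For $a\in\{0,1\}$ it has an arc from $(i-1,\sigma)$ to $(i,\sigma+\alpha_ia)$ with label $(i,a)$. Paths from $(0,0)$ to $(N,\beta)$ correspond to the 0–1 solutions of the equation.

Introduce *main* variables $x_\omega$ for $\omega\in\Omega^r$, and auxiliary variables $p^{i,a}(\omega)$ for $\omega\in\Omega^k$, $0\le k\le r$. All variables are nonnegative. Impose the following conditions.

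**(a)** For every $i$, $\ p^{i,0}(\emptyset)+p^{i,1}(\emptyset)\le1$. For every $i,a$ and every $\omega\in\Omega^k$ with $k<r$, the system $Q_{i,a}\big(p^{i,a}(\omega,\cdot),\,p^{i,a}(\omega)\big)$ holds, with its own auxiliary variables.

**(b)** For every $i$ and every $\omega\in\Omega^r$, $\ x_\omega=p^{i,0}(\omega)+p^{i,1}(\omega)$.

**(c)** For every clause $K$ and every $\omega\in\Omega^r$, $\ \sum_{(i,a)\in K}p^{i,a}(\omega)\ge x_\omega$.

**(d)** For every $\omega\in\Omega^r$ and each scalar equation in (9), the corresponding network carries a flow of value $x_\omega$ from $(0,0)$ to $(N,\beta)$. The total flow on its arcs with label $(i,a)$ equals $p^{i,a}(\omega)$. The flows are further auxiliary variables.

In every solution all variables lie in $[0,1]$. Let $M$ be the number of auxiliary variables. Let $P_\varphi$ be the solution set with every auxiliary coordinate divided by $M$. The auxiliary coordinates then contribute at most 1 to the squared norm of a point. The polyhedron $P_\varphi$ is bounded, contains the origin, and can be written down in polynomial time.

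Condition (a) needs $O(Nq^{2h(r-1)}\cdot tq^{3h})$ inequalities. The other conditions need $O(S^2Nt)$. Since $Nt=o(q^h)$, for large $N$ the total number satisfies
$$m\le S^2q^{2h}.\tag{10}$$

Call an index $\omega\in\Omega^r$ *false* if it agrees with no satisfying assignment of $\varphi$.

**Lemma 4.** *At every point of $P_\varphi$,*
$$\sum_{\omega\text{ false}}x_\omega^2\le E-1.$$

*Proof.* We work with the unscaled variables. Fix a false $\omega$. Choose $w\in\{0,1\}^N$ so that $p^{i,w_i}(\omega)\ge x_\omega/2$ for all $i$; this is possible by (b). We claim that
$$\sum_ip^{i,1-w_i}(\omega)\ge x_\omega.\tag{11}$$
If $w$ violates a clause, this follows from (c). Otherwise $w$ violates one of the scalar equations in (9), because $\omega$ is false. Every source–sink path in the network of that equation then contains an arc with a label of the form $(i,1-w_i)$. Decomposing the flow into paths, we obtain (11) from (d).

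By (11) and the choice of $w$,
$$x_\omega^2\le2\sum_ip^{i,0}(\omega)\,p^{i,1}(\omega).\tag{12}$$
On the other hand, $r$ applications of Lemma 3(ii) to condition (a) give, for each $i$,
$$\sum_{\omega\in\Omega^r}p^{i,0}(\omega)\,p^{i,1}(\omega)\le q^{3tr}\,p^{i,0}(\emptyset)\,p^{i,1}(\emptyset)\le\tfrac14q^{3h}.$$
Summing (12) over the false indices, we get the bound $\frac12Nq^{3h}\le E-1$. ∎

**Lemma 5.** *(i) If $\varphi$ is unsatisfiable, then $\|y\|^2\le E$ for all $y\in P_\varphi$.*

*(ii) If $\varphi$ has exactly one satisfying assignment, then $P_\varphi$ contains a point $z$ with $\|z\|^2\ge S$, and its Chebyshev radius satisfies $R^2\le S/4+E$.*

*Proof.* In case (i) all indices are false. Apply Lemma 4 and add 1 for the auxiliary coordinates.

In case (ii) let $w$ be the satisfying assignment. Set $p^{i,1-w_i}\equiv0$. Set $p^{i,w_i}(\omega)$ and $x_\omega$ equal to 1 if $\omega$ agrees with $w$, and to 0 otherwise. Condition (a) holds by Lemma 3(i), with the zero solution for the systems of mass 0. Conditions (b) and (c) are immediate. For (d), send the flow $x_\omega$ along the path determined by $w$. This gives a point $z\in P_\varphi$ with $S$ main coordinates equal to 1.

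Consider the point that has the value $1/2$ in these $S$ coordinates and 0 in all others. We bound its squared distance to any point of $P_\varphi$. Each of the $S$ coordinates contributes at most $1/4$. The remaining main coordinates have false indices and contribute at most $E-1$. The auxiliary coordinates contribute at most 1. Hence $R^2\le S/4+E$. ∎

## 5. The Properties of Accuracy and Optimality

**Theorem 2.** *Algorithm 1 solves $O(m\log m)$ linear programs, runs in polynomial time, and has ratio*
$$2-\frac1{32\sqrt m}.$$

*Proof.* Consider $\Psi(x)=\prod_{i\in I}s_i(x)/s_i(y_i)$. It is at most 1 on $P$, and at least $m^{-m}$ after Step 0. Put $\alpha=1/(4m)$ and $\rho_i=s_i(y)/s_i(x)\ge0$. Step 2 multiplies $\Psi$ by
$$\prod_{i\in I}(1-\alpha+\alpha\rho_i)\ge(1-\alpha)^m\Big(1+\alpha\sum_{i\in I}\rho_i\Big)\ge\frac34\cdot\frac32=\frac98.$$
So Step 2 is executed at most $9m\ln m$ times. The point $x$ is always a combination of polynomially many vertices, with coefficients of polynomial bit size. Hence the running time is polynomial.

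If $R=0$, there is nothing more to prove. Otherwise note that the output is the average of $x$ and $(x+y')/2$. By convexity and Propositions 1 and 2, the value of $d_{\max}$ at the output is at most
$$2R-\frac e{4R}-\frac{D^2}{16R}\le2R-\frac{3e+2D^2}{32R}\le\Big(2-\frac1{32\sqrt m}\Big)R.\qquad∎$$

**Theorem 3.** *Algorithm 2, applied in the affine hull of $P$, runs in expected polynomial time. Its output always has ratio at most*
$$2-\frac1{128\,\kappa\sqrt n}\le 2-\frac c{\sqrt{n\log m}},$$
*where $c>0$ is an absolute constant.*

*Proof.* The case of a single point is trivial. Assume first that $P$ is full-dimensional and no slack is identically zero. Let $x_0$ be an interior point.

Program (1) is strictly feasible, has a bounded feasible set, and has a positive value. Since $P$ is bounded, the vectors $a_i$ span $\mathbb R^n$ and have a linear dependence with all coefficients positive. So (2) is strictly feasible too, and the two values coincide. On the feasible set of (2),
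$$\gamma:=\sum\lambda_ib_i=\sum\lambda_is_i(y)\qquad\text{for every }y.\tag{13}$$
Taking $y=x_0$, we see that the sublevel sets of (2) are bounded. The strictly feasible points and the bounds can be chosen of polynomial bit size. Thus the ellipsoid method carries out Step 1 in polynomial time.

In Step 2, Hoeffding's inequality shows that one of the points $x\pm T\xi/\kappa$ lies outside $P$ with probability at most $2m\exp(-\kappa^2/2)\le1/24$. We have $\mathbb E\|T\xi\|^2=\|T\|_F^2$ and $\mathbb E\|T\xi\|^4\le3\|T\|_F^4$. By the Paley–Zygmund inequality, the condition on $\|T\xi\|$ holds with probability at least $1/12$. So the expected number of draws is at most 24.

Let $D$ be the length of a longest recorded chord. Step 2 gives
$$D\ge\frac{\|T\|_F}\kappa\ge\frac{\operatorname{tr}T}{\kappa\sqrt n}\ge\frac{\gamma}{2\kappa\sqrt n}.$$
Let $y,y'\in P$ and $d=y-y'$. Step 3 gives $|\langle v_i,d\rangle|\le\lambda_iD$. Also $|\langle a_i,d\rangle|\le s_i(y)+s_i(y')$. By (2) and (13),
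$$\|d\|^2=\sum_i\langle v_i,d\rangle\langle a_i,d\rangle\le2\gamma D\le4\kappa\sqrt n\,D^2.\tag{14}$$

For a general $P$, find the affine hull by linear programming and delete the slacks that vanish on it. Choose coordinates on the hull given by a rational orthogonal basis whose vectors have lengths between 1 and 2. Run the algorithm in these coordinates. Lengths are distorted by a factor at most 2. By (14), the chosen chord therefore has true squared length at least
$$\frac{(\operatorname{diam}P)^2}{16\kappa\sqrt n}\ge\frac{R^2}{16\kappa\sqrt n}.$$
Proposition 1 completes the proof. ∎

**Theorem 4.** *Let $0<\varepsilon<1/2$. Suppose that a polynomial-time algorithm, deterministic or randomized, has ratio $2-m^{-1/2+\varepsilon}$ on all nonempty bounded rational polyhedra given by inequalities. Then NP = RP. The same holds for the ratio $2-n^{-1/2+\varepsilon}$.*

*Proof.* Since $n<m$, the second assertion follows from the first. Fix an integer $r\ge3/\varepsilon$.

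Let $\varphi$ be a formula. Take a large power of two $N$, of polynomial size, that bounds its numbers of variables and clauses. Add new variables, each fixed by a one-literal clause, until there are $N$ variables. This preserves the number of satisfying assignments.

Run the assumed algorithm on $P_\varphi$, and let $x$ be its output. Accept $\varphi$ if and only if
$$\max_{y\in P_\varphi}\big(2\langle x,y\rangle-\|x\|^2\big)>E.\tag{15}$$
This test is a linear program.

Suppose that $\varphi$ is unsatisfiable. By Lemma 5(i), $2\langle x,y\rangle-\|x\|^2\le\|y\|^2\le E$ for all $y\in P_\varphi$, whatever $x$ is. So $\varphi$ is never accepted.

Suppose that $\varphi$ has exactly one satisfying assignment. Put $\delta=m^{-1/2+\varepsilon}$. By (5) and (10),
$$\delta S\ge S^{2\varepsilon}q^{-h}=q^{(2\varepsilon r-1)h}\ge q^{5h}>10E.$$
Let $z$ be the point of Lemma 5(ii). With probability at least $2/3$,
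$$\|x-z\|^2\le(2-\delta)^2\Big(\frac S4+E\Big)\le S-\frac{\delta S}2+4E<\|z\|^2-E.$$
In that event $2\langle x,z\rangle-\|x\|^2>E$, and $\varphi$ is accepted.

Now precede this test by the transformation of Theorem 1, and repeat polynomially many times. The resulting algorithm never accepts an unsatisfiable formula, and it accepts a satisfiable one with probability at least $1/2$. Hence NP = RP. ∎

**Remark.** For each fixed $1<p<\infty$, the same polyhedra exclude every constant ratio $2-\varepsilon$ in the $\ell_p$ norm, unless NP = RP.

Take $r=5$, so that $E=o(S)$. The main coordinates sum to at most $S$. By Lemma 4, the sum of $x_\omega^p$ over the false indices is at most $E$ for $p\ge2$. For $p<2$ it is at most $S^{2-p}E^{p-1}$, by Hölder's inequality. In both cases it is $o(S)$.

For an unsatisfiable formula, a point of ratio at most 2 therefore has norm $o(S^{1/p})$. For a formula with one solution, the radius is at most $(\frac12+o(1))S^{1/p}$, so a point of ratio $2-\varepsilon$ has norm at least $(\frac\varepsilon2-o(1))S^{1/p}$. With Theorem 1 this gives NP ⊂ BPP, which is equivalent to NP = RP. For $p=\infty$, in contrast, $2n$ linear programs give an exact center.

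## 6. Examples

The following examples show that two natural classes of methods do not attain the order in Theorems 2 and 3.

**Example 1.** Let $e_1,\dots,e_n$ be the standard basis, and let
$$P=\operatorname{co}\{0,\eta e_1,\dots,\eta e_{n-1},e_n\}.$$
Here $m=n+1$. Any rule for choosing a point that commutes with invertible affine maps selects the centroid of this simplex. This applies to the analytic center and to the center of the largest inscribed ellipsoid.

As $\eta\to0$, the radius $R$ tends to $1/2$, and the distance from the centroid to $e_n$ tends to $n/(n+1)$. So these rules have ratio at least $2-2/m$.

**Example 2.** Suppose that a convex body is accessible only through an oracle that maximizes linear functions over it. We adapt the hidden spike of [5]. Consider a randomized algorithm making at most $k$ queries, and put $\rho^2=2\ln(8k+8)/n$. Assume $\rho<1/3$. For a unit vector $v$ let
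$$K_v=\operatorname{co}\Big(\{y:\ \|y\|\le\rho,\ \langle y,v\rangle\ge-\rho^2\}\cup\{v\}\Big).$$
The point $v/2$ shows that the radius of $K_v$ satisfies $R^2\le\frac14+2\rho^2$.

If $g$ is a unit vector with $|\langle g,v\rangle|<\rho$, then the maximizer of $\langle g,\cdot\rangle$ on $K_v$ is $\rho g$. This is also the answer for the ball of radius $\rho$ about the origin.

Run the algorithm on that ball, let $x$ be its output, and choose $v$ uniformly and independently. For a fixed unit vector $g$ we have $\Pr(|\langle g,v\rangle|\ge\rho)\le2\exp(-n\rho^2/2)$; see [1, Lemma 2.2]. Hence, with probability at least $3/4$, the run on $K_v$ is identical and $|\langle x,v\rangle|\le\rho\|x\|$. In that event $\|x-v\|^2\ge1-\rho^2$, and the ratio is at least
$$2\sqrt{\frac{1-\rho^2}{1+8\rho^2}}\ge2-18\rho^2.$$

By averaging, this happens with probability at least $3/4$ for some fixed $v$. So polynomially many oracle calls improve on the factor 2 by only $O(\log n/n)$. The larger improvement in Theorems 2 and 3 depends on access to the inequalities.

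## References

1. Ball K. (1997) An elementary introduction to modern convex geometry. In: Flavors of Geometry, MSRI Publications 31:1–58.
2. Bhattiprolu V. (2026) Inapproximability of L1→L2 subspace distortion. arXiv:2611.22531.
3. Botkin N.D., Turova-Botkina V.L. (1994) An algorithm for finding the Chebyshev center of a convex polyhedron. Applied Mathematics and Optimization 29:211–222.
4. Brieden A. (2002) Geometric optimization problems likely not contained in APX. Discrete and Computational Geometry 28:201–209.
5. Brieden A., Gritzmann P., Kannan R., Klee V., Lovász L., Simonovits M. (2001) Deterministic and randomized polynomial-time approximation of radii. Mathematika 48:63–105.
6. DeVore R., Petrova G., Wojtaszczyk P. (2016) Data assimilation and sampling in Banach spaces. arXiv:1602.06342.
7. Dinur I., Harsha P., Kindler G. (2015) Polynomially low error PCPs with polyloglog n queries via modular composition. Proc. 47th ACM STOC; arXiv:1505.06362.
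8. Eldar Y.C., Beck A., Teboulle M. (2008) A minimax Chebyshev estimator for bounded error estimation. IEEE Transactions on Signal Processing 56:1388–1397.
9. Gritzmann P., Klee V. (1993) Computational complexity of inner and outer j-radii of polytopes in finite-dimensional normed spaces. Mathematical Programming 59:163–213.
10. Grötschel M., Lovász L., Schrijver A. (1988) Geometric Algorithms and Combinatorial Optimization. Springer-Verlag, Berlin.
11. Milanese M., Vicino A. (1991) Optimal estimation theory for dynamic systems with set membership uncertainty: an overview. Automatica 27:997–1009.
12. Nemirovski A., Roos C., Terlaky T. (1999) On maximization of quadratic form over intersection of ellipsoids with common center. Mathematical Programming 86:463–473.
13. Schulman L.J. (1996) Coding for interactive communication. IEEE Transactions on Information Theory 42:1745–1756.
14. Sherali H.D., Adams W.P. (1990) A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM Journal on Discrete Mathematics 3:411–430.
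15. Sonnevend G. (1986) An "analytical centre" for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming. Lecture Notes in Control and Information Sciences 84:866–875.
16. von Stengel B. (1996) Efficient computation of behavior strategies. Games and Economic Behavior 14:220–246.
17. Valiant L.G., Vazirani V.V. (1986) NP is as easy as detecting unique solutions. Theoretical Computer Science 47:85–93.
18. Xia Y., Yang M., Wang S. (2021) Chebyshev center of the intersection of balls: complexity, relaxation and approximation. Mathematical Programming 187:287–315; arXiv:1901.07645.
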